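\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Sharp stability for probabilistic measures of non-convexity and for the borderline Riesz--Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $d\geq2$. We prove that, if the midpoint of two independent uniform points of $S\subset\R^d$ falls outside $S$ with probability $\eps$, then $S$ is within relative distance in measure $O(\eps^{2/(d+3)})$ of the convex sets. For the random-simplex measure of Cholaquidis, Fraiman, Moreno and Pateiro-L\'opez the exponent is $2/(3d+1)$. Both results come from a stability theorem for the Brunn--Minkowski inequality in which a small proportion of the sums is left uncontrolled. It holds for any fixed number of Borel sets, with weights bounded away from zero. It also gives stability of the Riesz--Sobolev inequality, for sets of comparable measures, in the borderline case where the extremizers are arbitrary convex bodies. There the exponent is $d+3$, as opposed to $2$ in the strictly admissible case. All these exponents are optimal.
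\end{abstract}

\noindent{\it Keywords:} Brunn--Minkowski inequality, convexity measure, half-space depth, Riesz--Sobolev inequality, stability

\section{Introduction}

A simple way to examine the convexity of a set is to draw a few of its points at random and check whether a convex combination of them stays in the set. The probability of failure is affine invariant, insensitive to small amounts of noise and easy to approximate by simulation. To interpret its value, however, one needs to know what a small failure probability says about the shape of the set.

\medskip
\noindent\emph{Measures of non-convexity of sets.} Indices of this kind were proposed by Beer \cite{beer} and by Rahtu, Salo and Heikkil\"a \cite{rahtu}; see also \cite{balko}. Cholaquidis, Fraiman, Moreno and Pateiro-L\'opez \cite{cfmp} studied the estimation of the midpoint measure $\mathcal W$, and introduced a measure $\mathcal L$ based on random simplices. They note that both vanish only for sets that are convex up to a null set. They also show that both can be small for a set that is far from its convex hull. This leaves the question of how close such a set must be to \emph{some} convex set. The answer necessarily deteriorates with the dimension \cite{rv}. We consider a fixed dimension and look for the exact order.

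\medskip
\noindent\emph{Stability of the Brunn--Minkowski inequality.} Much is known when \emph{all} convex combinations are controlled. Let $A$ and $B$ have measure $1$, and let $\lambda A+(1-\lambda)B$ have measure $1+\eta$ with $\eta$ small. Then $A$ and $B$ are close to translates of one convex set, as shown by Christ \cite{christbm} and, with explicit bounds, by Figalli and Jerison \cite{fj}. Sharp bounds were obtained for convex sets in \cite{fmp}, for $A=B$ in \cite{hst}, and in general by Figalli, van Hintum and Tiba \cite{fht}: each set is within $O(\eta)$ of its convex hull, and both are within $O(\sqrt\eta)$ of translates of a common convex set.

These results do not apply to our question, because a small proportion of the pairs can make the sumset arbitrarily large. Discarding the exceptional pairs is the subject of Shao's almost-all version of the Balog--Szemer\'edi--Gowers theorem \cite{shao}, whose bounds cannot be polynomial in general. For sets of integers with nearly minimal doubling, Shao and Xu \cite{sx} obtained a square-root bound.

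\medskip
\noindent\emph{The Riesz--Sobolev inequality.} Among sets of given measures, the integral $\int_{E_3}1_{E_1}*1_{E_2}$ is largest for centered balls. Let $r_1,r_2,r_3$ be their radii. Burchard \cite{burchard} showed that the extremizers are homothetic ellipsoids when the radii satisfy the strict triangle inequalities, and homothetic convex sets in the borderline case $r_3=r_1+r_2$. In the first case Christ \cite{christrs} proved that the deficit controls the squared distance to the extremizers. He points out that this bound fails in the borderline case, which he does not treat. The midpoint measure is the relative deficit of the borderline triple $(S,S,2S)$.

\medskip
\noindent\emph{Contributions of this work.} After some background (Section~\ref{back}) and definitions (Section~\ref{defs}), we state a stability theorem for the Brunn--Minkowski inequality with exceptional sums (Theorem~\ref{main}). We deduce stability of the borderline Riesz--Sobolev inequality (Corollary~\ref{rs}) and lower bounds for the probabilistic measures of non-convexity (Theorem~\ref{measures}). Theorem~\ref{sharp} shows that the exponents are optimal. Throughout, $d\geq 2$, and constants may depend on $d$, on the number of summands and on a lower bound for the weights. Section~\ref{end} contains some final remarks, and the proofs are collected in the Appendix.

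\section{Geometric background}\label{back}

\noindent\emph{Notation.} All sets are Borel. We write $|A|$ for Lebesgue measure, $A\sd B$ for the symmetric difference and $\mathrm{co}(A)$ for the convex hull. A convex body is a compact convex set with non-empty interior. Half-spaces are closed unless stated otherwise. A \emph{cap} of a set is its intersection with a half-space.

We fix $d\geq2$, $k\geq2$, $\tau>0$ and weights $\lambda_1,\dots,\lambda_k\geq\tau$ with sum $1$, and put
\[
p=1+\frac{(k-1)(d+1)}2 .
\]
Thus $p=(d+3)/2$ when $k=2$. The letters $c,C$ denote positive constants depending only on $d,k,\tau$. We write $a\lesssim b$ for $a\leq Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

Given sets $A_1,\dots,A_k,E$, a tuple $(a_1,\dots,a_k)\in A_1\times\dots\times A_k$ is \emph{exceptional} if $\sum\lambda_ia_i\notin E$. The measure in $\R^{dk}$ of the set of exceptional tuples is denoted by $e(A_1,\dots,A_k;E)$.

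\medskip
\noindent\emph{Half-space depth.} For a bounded set $F$, the depth of $z\in\R^d$ and the depth region of level $s>0$ are
\[
D_F(z)=\min\{|F\cap H|: H\ni z\text{ a half-space}\},\qquad F^{[s]}=\{z:D_F(z)\geq s\}.
\]
The minimum is attained with $z\in\partial H$. The function $D_F$ is continuous and at most $|F|/2$. The region $F^{[s]}$ is the intersection of the half-spaces $G$ with $|F\setminus G|<s$. By the centerpoint theorem, it is a convex body if $s<|F|/(d+1)$.

\medskip
\noindent\emph{Known results.} Besides the Brunn--Minkowski inequality and Helly's theorem, we use the following facts.
\begin{enumerate}
\item[(F1)] (Riesz--Sobolev; Brascamp, Lieb and Luttinger \cite{bll}.) For sets of finite measure, $e(A_1,\dots,A_k;E)$ does not increase when each set is replaced by the centered ball of the same measure.
\item[(F2)] (\cite{christbm,fj}.) For every $\sigma>0$ there is $\kappa=\kappa(\sigma,d,\tau)>0$ with the following property. If $A,B$ are compact, $|A|=|B|=1$, $\lambda\in[\tau,1-\tau]$ and $|\lambda A+(1-\lambda)B|\leq1+\kappa$, then $|A\sd K|+|B\sd(K+y)|\leq\sigma$ for some convex body $K$ and some $y$.
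\item[(F3)] (\cite{fmp}.) If $K,L$ are convex bodies of measure $1$ and $\lambda\in[\tau,1-\tau]$, then $\min_y|K\sd(L+y)|^2\lesssim|\lambda K+(1-\lambda)L|-1$.
\item[(F4)] (Dudley \cite{dudley}, applied in John's position.) For $N\geq N_0(d)$, every convex body $K$ lies in a polytope $Q$ with at most $N$ facets and $|Q\setminus K|\lesssim N^{-2/(d-1)}|K|$.
\item[(F5)] A convex body $K$ with centroid $0$ satisfies $-K\subset dK$.
\item[(F6)] A one-dimensional marginal of the uniform law on a convex body, with density $\varphi$ and distribution function $\Phi$, satisfies $\varphi\geq\|\varphi\|_\infty\min(\Phi,1-\Phi)$. Indeed, $\varphi$ is log-concave, so $\varphi\circ\Phi^{-1}$ is concave and non-negative on $(0,1)$.
\end{enumerate}

\section{Probabilistic measures of non-convexity}\label{defs}

Let $S\subset\R^d$ be compact with $|S|>0$, and let $X_1,X_2,\dots$ be independent and uniform on $S$. Let $1\leq j\leq d$.
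\begin{enumerate}
\item The midpoint measure is $\mathcal W(S)=\PP((X_1+X_2)/2\notin S)$.
\item The complement of the Beer index of order $j$ \cite{beer,balko} is
\[
\mathcal B_j(S)=\PP(\mathrm{co}(X_1,\dots,X_{j+1})\not\subset S).
\]
\item Let $(\Lambda_1,\dots,\Lambda_{j+1})$ be uniform on the simplex of probability vectors, independently of the $X_i$. We put
\[
\mathcal L_j(S)=\PP\Big(\sum_{i=1}^{j+1}\Lambda_iX_i\notin S\Big).
\]
The sum is a uniform point of $\mathrm{co}(X_1,\dots,X_{j+1})$, so $\mathcal L_d$ is the measure $\mathcal L$ of \cite{cfmp}.
\end{enumerate}
We compare these measures with the relative distance to convexity,
\[
\mathcal N(S)=\inf\big\{|S\sd K|/|S|: K\text{ a convex body}\big\}\in[0,1].
\]

\section{Stability results}

\subsection{The Brunn--Minkowski inequality with exceptional sums}

\begin{theorem}\label{main}
Let $\eta\in[0,1]$ and $\eps\in(0,1]$. Let $A_1,\dots,A_k,E\subset\R^d$ satisfy
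\[
|A_1|=\dots=|A_k|=1,\qquad |E|\leq1+\eta,\qquad e(A_1,\dots,A_k;E)\leq\eps,
\]
with weights $\lambda_i\geq\tau$. Put $\delta=\eta+\eps^{1/p}$.
\begin{enumerate}
\item[(a)] There are convex bodies $K_1,\dots,K_k$ such that
\[
\sum_i|A_i\sd K_i|+\Big|E\sd\sum_i\lambda_iK_i\Big|\leq C\delta .
\]
\item[(b)] There are a convex body $K$ of measure $1$ and points $x_1,\dots,x_k$ such that
\[
\sum_i|A_i\sd(K+x_i)|+\Big|E\sd\Big(K+\sum_i\lambda_ix_i\Big)\Big|\leq C\sqrt\delta .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) contains a removal lemma. After deleting measure $O(\delta)$ from each $A_i$, the whole sumset $\sum\lambda_i(A_i\cap K_i)$ lies in $E$ up to measure $O(\delta)$.
\end{remark}

\begin{remark}
When there are no exceptional tuples we recover the exponents of \cite{fht}, for the symmetric difference. In that case the conclusions of \cite{fht} are stronger, since they control the convex hulls and the dependence on the weights. Convex hulls cannot be controlled under our hypotheses. Our proof does not use \cite{fht} or \cite{hst}.
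\end{remark}

The idea of the proof is as follows. We cut parallel caps of equal measure from the $A_i$ whenever the corresponding cap of $E$ is too large. This removes only measure $O(\delta)$. Afterwards, a qualitative stability statement applies to every cap that is not too small. The key step (Lemma~\ref{local}) shows that every sufficiently deep point then lies well inside the convex approximation of one of these caps. Such a point has many representations as a convex combination, so few such points can be missing from $E$. The bodies $K_i$ are depth regions of the trimmed sets.

\subsection{The borderline Riesz--Sobolev inequality}

\begin{corollary}\label{rs}
Let $E_1,E_2,E_3\subset\R^d$ have finite positive measures, and put $r_i=|E_i|^{1/d}$. Assume that $r_3=r_1+r_2$ and $r_1,r_2\geq\tau r_3$. Let
\[
\Delta=\inf\ \max_i\frac{|E_i\sd(r_iK+y_i)|}{|E_i|},
\]
where the infimum is over convex bodies $K$ of measure $1$ and points with $y_3=y_1+y_2$. Then
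\[
\int_{E_3}1_{E_1}*1_{E_2}\leq\big(1-c\,\Delta^{d+3}\big)|E_1||E_2| .
\]
\end{corollary}

This is Theorem~\ref{main}(b) with $k=2$, $\eta=0$, $A_i=E_i/r_i$, $\lambda_i=r_i/r_3$ and $E=E_3/r_3$.

\subsection{Lower bounds for $\mathcal W$, $\mathcal B_j$ and $\mathcal L_j$}

\begin{theorem}\label{measures}
There is $c=c(d)>0$ such that, for every compact $S\subset\R^d$ with $|S|>0$ and every $1\leq j\leq d$,
\[
\mathcal B_j(S)\geq\mathcal W(S)\geq c\,\mathcal N(S)^{(d+3)/2},\qquad
\mathcal L_j(S)\geq c\,\mathcal N(S)^{(d+2j+1)/2}.
\]
In particular, $\mathcal L(S)\geq c\,\mathcal N(S)^{(3d+1)/2}$.
\end{theorem}

\begin{remark}
For convex $K$ we have $|\mathrm{co}(S\cap K)\setminus(S\cap K)|\leq|K\setminus S|$. So a set with small $\mathcal W$ can be far from its convex hull only because of a part of relative measure $O(\mathcal W^{2/(d+3)})$. The thin spikes in Figure 1(d) of \cite{cfmp} are an example of such a part.
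\end{remark}

\subsection{Optimality of the exponents}

\begin{theorem}\label{sharp}
For all sufficiently small $h,s>0$ the following hold.
\begin{enumerate}
\item[(a)] There is a compact star-shaped set $S_h\subset\R^d$ with $|S_h|\asymp1$, $\mathcal N(S_h)\asymp h$ and
\[
e(S_h,\dots,S_h;S_h)\lesssim h^p,\quad \mathcal B_j(S_h)\lesssim h^{(d+3)/2},\quad \mathcal L_j(S_h)\lesssim h^{(d+2j+1)/2}
\]
for $1\leq j\leq d$.
\item[(b)] There are ellipsoids $A_1,\dots,A_k,E$ of measure $1$ with
\[
e(A_1,\dots,A_k;E)\lesssim s^{2p},\qquad \min_x|A_1\sd(A_2+x)|\asymp s .
\]
\end{enumerate}
Hence the powers of $\eps$ in Theorem~\ref{main}, and the exponents in Corollary~\ref{rs} and Theorem~\ref{measures}, cannot be improved.
\end{theorem}

\begin{remark}
Suppose that membership in $S$ can be checked. Draw $m$ independent pairs from $S$, and reject convexity if some midpoint lies outside $S$. This test never rejects a convex set, and its power is $1-(1-\mathcal W(S))^m$. By Theorems~\ref{measures} and~\ref{sharp}, its separation rate in terms of $\mathcal N$ is exactly $m^{-2/(d+3)}$. The analogous test based on $\mathcal L$ has rate $m^{-2/(3d+1)}$.
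\end{remark}

\section{Concluding remarks}\label{end}

In each fixed dimension $d\geq2$ we have found the exact worst-case order in which the probabilistic measures control the distance to convexity. No smoothness or rolling condition is needed. The worst case is attained by a ball with many shallow dents, spread over its whole boundary.

We do not determine the best dependence of the constants on $d$, $k$ or $\tau$. It would also be interesting to know whether the same trimming argument works for the Pr\'ekopa--Leindler inequality, where it would lead to measures of departure from log-concavity.

\section*{Appendix A}

We first prove five lemmas, and then the theorems.

\begin{lemma}\label{bm}
Let $X_i$ be independent and uniform on sets $A_i$ with $1\leq|A_i|\leq2$. If $\PP(\sum\lambda_iX_i\notin E)\leq\theta$, then
\[
|E|^{1/d}\geq\sum_i\lambda_i|A_i|^{1/d}-C\theta^{1/p}.
\]
Consequently, for sets $A_i$ of a common measure $m\in[0,1]$,
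\begin{equation}\label{bm2}
|E|\geq m-C\,e(A_1,\dots,A_k;E)^{1/p}.
\end{equation}
\end{lemma}

\begin{proof}
By (F1) we may assume that the $A_i$ are centered balls of radii $r_i\asymp1$, and that $E$ is a centered ball of radius $\sum\lambda_ir_i-h$ with $0<h\lesssim1$. The sum lies outside $E$ if
\[
\|X_1\|>r_1-h\quad\text{and}\quad\ip{X_i}{X_1/\|X_1\|}>r_i-h\ \text{ for all } i\geq2 .
\]
This event has probability at least $c\,h\cdot h^{(k-1)(d+1)/2}=ch^p$. Thus $h\lesssim\theta^{1/p}$.

For \eqref{bm2}, let $m>0$ and write $e=e(A_1,\dots,A_k;E)$. Rescaling gives $|E|\geq m(1-C(e/m^k)^{1/p})$. Since $p\geq k$, we have $m^{1-k/p}\leq1$.
\end{proof}

Given $A_1,\dots,A_k$, let $R(z)$ be the measure of the set of $(a_2,\dots,a_k)\in A_2\times\dots\times A_k$ for which
\[
a_1:=\lambda_1^{-1}\Big(z-\sum_{i\geq2}\lambda_ia_i\Big)
\]
lies in $A_1$. A change of variables gives
\begin{equation}\label{rep}
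\int_{E^c}R(z)\,dz=\lambda_1^d\,e(A_1,\dots,A_k;E).
\end{equation}
For $0<r<1$ put $\beta(r)=\frac12(r\tau/d)^{d(k-1)}$.

\begin{lemma}\label{popular}
Let $K$ be a convex body with centroid $0$ and measure $v$. Suppose that $\sum|A_i\sd(K+x_i)|\leq\tau^d\beta(r)v$. Then $R\geq\beta(r)v^{k-1}$ on $(1-r)K+\sum\lambda_ix_i$.
\end{lemma}

\begin{proof}
We may take all $x_i=0$. Let $z\in(1-r)K$, so that $z+rK\subset K$. Consider the tuples with $a_i\in z+(r\tau/d)K$ for $i\geq2$. They have measure $2\beta(r)v^{k-1}$. For each of them, $a_1\in z-(r/d)K\subset K$ by (F5).

For $i\geq2$, those with $a_i\notin A_i$ have measure at most $|K\setminus A_i|v^{k-2}$. Using $a_1$ as a variable instead of $a_2$, those with $a_1\notin A_1$ have measure at most $\tau^{-d}|K\setminus A_1|v^{k-2}$. The total loss is at most $\beta(r)v^{k-1}$.
\end{proof}

The next lemma is the qualitative form of Theorem~\ref{main}. Its first step adapts the sampling argument of Croot and Sisask \cite{cs}. Its second step is a removal statement in the spirit of \cite{shao}.

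\begin{lemma}\label{soft}
For every $\sigma>0$ there is $\kappa=\kappa(\sigma,d,k,\tau)\in(0,1)$ with the following property. Suppose that $|A_i|=v>0$ for all $i$, that $|E|\leq(1+\kappa)v$, and that $e(A_1,\dots,A_k;E)\leq\kappa v^k$. Then there are a convex body $K$, with centroid $0$ and measure $v$, and points $x_i$ such that
\[
\sum_i|A_i\sd(K+x_i)|+\Big|E\sd\Big(K+\sum_i\lambda_ix_i\Big)\Big|\leq\sigma v .
\]
\end{lemma}

\begin{proof}
By scaling, let $v=1$. Let $X_i$ be independent and uniform on $A_i$. Fix a small $\zeta>0$. We choose $\theta$, $n$ and $\kappa$ in this order, depending on $\zeta$.

\emph{Step 1: approximate periods.} We claim that there is $\gamma>0$, independent of $\kappa$, such that for each $j$ there is a set $P_j$ with $\gamma\leq|P_j|\leq1$ and
\begin{equation}\label{period}
|(A_j-\xi)\sd A_j|\leq4\zeta^2\qquad(\xi\in P_j).
\end{equation}
The vector $Y=\sum_{i\neq j}\lambda_iX_i$ has density at most $\tau^{-d}$. Put $g(a)=\PP(Y+\lambda_ja\in E)$. Then $\int g\leq2\tau^{-d}$ and $\int_{A_j}(1-g)\leq\kappa$.

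Let $G=\{g\geq1-\theta\}\setminus A_j$, and assume $\kappa\leq\theta$. For $G'\subset G$ with $|G'|\leq1$, apply Lemma~\ref{bm} with $A_j\cup G'$ in place of $A_j$. The failure probability is at most $\theta$, so $|G'|\lesssim\theta^{1/p}$. We can therefore choose $\theta$ so that $|G|\leq\zeta^2/3$.

For $y\in(\R^d)^n$ define
\[
I(y)=\{a: y_l+\lambda_ja\in E\text{ for }l=1,\dots,n\}.
\]
If the coordinates of $y$ are independent copies of $Y$, then
\begin{align*}
\mathbb E|I(y)\sd A_j|&=\int_{A_j}(1-g^n)+\int_{A_j^c}g^n\\
&\leq n\kappa+|G|+2\tau^{-d}(1-\theta)^{n-1}\leq\zeta^2,
\end{align*}
for $n$ large and then $\kappa$ small. So $\mathcal Y=\{y:|I(y)\sd A_j|\leq2\zeta^2\}$ has probability at least $1/2$, and Lebesgue measure at least $\tau^{dn}/2$.

The pairs $(y,a)$ with $y\in\mathcal Y$ and $a\in I(y)\cap A_j$ thus have measure at least $\tau^{dn}/4$. The map $(y,a)\mapsto((y_l+\lambda_ja)_l,a)$ preserves measure and sends them into $E^n\times A_j$. Since $|E|\leq2$, for some $w\in E^n$ the set
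\[
T=\{a\in A_j:(w_l-\lambda_ja)_l\in\mathcal Y\}
\]
has measure at least $\gamma:=\tau^{dn}2^{-n-2}$. Now $I((w_l-\lambda_ja)_l)=I(w)+a$. Hence $|I(w)\sd(A_j-a)|\leq2\zeta^2$ for all $a\in T$. For any $a_0\in T$, the set $P_j=T-a_0$ satisfies \eqref{period}.

\emph{Step 2: a small sumset.} For $j\geq2$ let
\[
A_j'=\{a\in A_j:|\{\xi\in P_j:a+\xi\notin A_j\}|\leq\zeta|P_j|\}.
\]
Let $A_1'$ consist of the $a_1\in A_1$ whose exceptional completions $(a_2,\dots,a_k)$ have measure at most $\zeta\gamma^{k-1}$. If $\kappa\leq\zeta^2\gamma^{k-1}$, Markov's inequality gives $|A_i\setminus A_i'|\leq4\zeta$ for all $i$. Choose compact sets $B_i\subset A_i'$ of measure $1-5\zeta$.

Let $\xi_j$ be independent and uniform on $P_j$, and put
\[
f(z)=\PP\Big(z+\sum_{j\geq2}\lambda_j\xi_j\in E\Big).
\]
Then $\int f=|E|$, and $f\geq1-k\zeta$ on $\sum\lambda_iB_i$. Therefore $|\sum\lambda_iB_i|\leq1+C\zeta$. By the Brunn--Minkowski inequality, a bound of the same form holds for $(\lambda_1B_1+\lambda_jB_j)/(\lambda_1+\lambda_j)$, for each $j\geq2$.

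Apply (F2) to each of these pairs, after rescaling. All the resulting convex bodies are close to $B_1$, and so to each other. We obtain a convex body $K$ with centroid $0$ and measure $1$, and points $x_i$, such that $\sum|A_i\sd(K+x_i)|\leq\sigma'$. Here $\sigma'$ depends only on $\zeta,d,k,\tau$ and tends to $0$ with $\zeta$.

\emph{Step 3: the set $E$.} Put $x=\sum\lambda_ix_i$. Given $r$, take $\zeta$ so small that $\sigma'\leq\tau^d\beta(r)$. By Lemma~\ref{popular} and \eqref{rep}, $|(K+x)\setminus E|\leq dr+\kappa/\beta(r)$. Hence
\[
|E\sd(K+x)|\leq\kappa+2dr+2\kappa/\beta(r).
\]
The lemma follows by taking first $r$, then $\zeta$, and then $\kappa$ small enough.
\end{proof}

\begin{lemma}\label{local}
Let $\rho=10^{-4}$. Let $F$ be bounded, and let $z\in\R^d$ have depth $w=D_F(z)>0$. Suppose that every cap $F'$ of $F$ with $|F'|\geq w$ satisfies $|F'\sd L'|\leq\rho|F'|$ for some convex body $L'$. Then there is a half-space $H^*$ with $|F\cap H^*|=2w$ such that
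\[
D_L(z)\geq\rho w
\]
for every convex body $L$ with $|L\sd(F\cap H^*)|\leq2\rho w$.
\end{lemma}

\begin{proof}
We may assume $z=0$ and $w=1$. Choose a unit vector $u$ such that $\ell=\ip{\cdot}{u}$ satisfies $|F\cap\{\ell\geq0\}|=1$. Since $F$ is bounded and $|F|\geq2$, there is $h>0$ such that $H^*=\{\ell\geq-h\}$ satisfies $|F\cap H^*|=2$. We call
\[
\{\ell\geq0\},\qquad\{-h\leq\ell<0\},\qquad\{\ell<-h\}
\]
the upper, middle and lower regions.

Let $L$ be as in the statement, and suppose that $D_L(0)<\rho$. Then some unit vector $u'$ satisfies
\begin{equation}\label{light}
|F\cap H^*\cap\{\ip{\cdot}{u'}\geq0\}|<3\rho .
\end{equation}
In particular $u'\neq-u$. We will find a cap of $F$ that is far from convex.

For $0\leq\theta\leq1$ let $H_\theta=\{\ip{\cdot}{(1-\theta)u+\theta u'}\geq0\}$. This half-space contains $0$, so $|F\cap H_\theta|\geq1$. A point of $H_\theta$ with $\ell<0$ has $\ip{\cdot}{u'}\geq0$. By \eqref{light}, the middle part of $F\cap H_\theta$ therefore has measure less than $3\rho$.

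The measures of the upper and lower parts depend continuously on $\theta$. At $\theta=0$ they are $1$ and $0$. At $\theta=1$ the first is less than $3\rho$ and the second exceeds $1-3\rho$. So for some $\theta$ they have a common value $b$, and
\[
(1-3\rho)/2\leq b\leq1 .
\]
Let $F'=F\cap H_\theta$ for this $\theta$. Since $1\leq|F'|\leq3$, there is a convex body $L'$ with $|F'\sd L'|\leq3\rho$. We have $1-3\rho\leq|L'|\leq2b+6\rho\leq3$. Moreover,
\begin{equation}\label{middle}
|L'\cap\{-h\leq\ell<0\}|\leq6\rho\leq7\rho|L'|,
\end{equation}
while the upper and lower parts of $L'$ each have measure at least $b-3\rho\geq|L'|/3$.

Let $\varphi$ and $\psi$ be the densities of $\ell$ under the uniform laws on $L$ and $L'$, and let $\Phi$ be the distribution function of $\varphi$. The middle and upper regions each contain at least one third of $L$. Thus $\|\varphi\|_\infty\geq1/(3h)$ and $1/3\leq\Phi(0)\leq2/3$. Define $q>0$ by $\Phi(q)=7/8$. By (F6), $\varphi\geq1/(24h)$ on $[0,q]$, and so $q\leq24h$.

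We also have $|F\cap\{\ell>q\}|\leq|L|/8+2\rho\leq1/4+3\rho$. It follows that
\[
|L'\cap\{0\leq\ell\leq q\}|\geq b-\tfrac14-6\rho\geq\tfrac15 .
\]
Hence $\|\psi\|_\infty\geq1/(15q)\geq1/(360h)$. By (F6), $\psi\geq1/(1080h)$ on $[-h,0]$. The middle part of $L'$ then has measure at least $|L'|/1080$. This contradicts \eqref{middle}, because $7\rho<1/1080$.
\end{proof}

For a convex set, the next lemma is the classical bound on the wet part; see \cite{bl}.

\begin{lemma}\label{wet}
Let $F$ be bounded, $0<s<\min(1,|F|/(d+1))$ and $K=F^{[s]}$. Then $|F\setminus K|\lesssim(1+|K|)\,s^{2/(d+1)}$.
\end{lemma}

\begin{proof}
Let $H$ be a half-space disjoint from $K$, and let $B$ be a closed ball containing $F$. As $G$ ranges over the half-spaces with $|F\setminus G|<s$, the compact convex sets $G\cap H\cap B$ have empty intersection. By Helly's theorem, some $d+1$ of them already do. Hence $|F\cap H|\leq(d+1)s$. By taking limits, the same holds for open half-spaces disjoint from $K$.

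Applying this to each facet of the polytope in (F4), we get
\[
|F\setminus K|\leq N(d+1)s+CN^{-2/(d-1)}|K| .
\]
Take $N=\max(N_0,\lceil s^{-(d-1)/(d+1)}\rceil)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $r=\rho/(8d)$ and $\sigma=\min(\rho/2,\tau^d\beta(r))$. Let $\kappa$ be given by Lemma~\ref{soft}, and put $M=1/\kappa$. These constants depend only on $d,k,\tau$. We may assume that $\delta$ is smaller than any given such constant, since otherwise balls of measure $1$ satisfy both conclusions. Let $t=\eps^{(d+1)/(2p)}$, so that
\begin{equation}\label{scale}
t^{2/(d+1)}=\eps/t^{k-1}=\eps^{1/p}\leq\delta .
\end{equation}

\emph{Step 1: cleaning.} Delete from $A_1$ the points whose exceptional completions have measure greater than $t^{k-1}$. By \eqref{scale}, this removes measure at most $\delta$. Then pass to bounded subsets $A_i^*\subset A_i$ of common measure $m=1-2\delta$. Let $E^*$ be the intersection of $E$ with a ball containing all the $A_i^*$. We have $|E^*|-m\leq3\delta$, and:
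\begin{enumerate}
\item[($*$)] $e(A_1^*,\dots,A_k^*;E^*)\leq\eps$, and the exceptional completions of each point of $A_1^*$ have measure at most $t^{k-1}$.
\end{enumerate}

\emph{Step 2: trimming.} We cut by parallel hyperplanes, as in the Hadwiger--Ohmann proof of the Brunn--Minkowski inequality \cite{ho}. Let $u$ be a unit vector. We say that $H=\{\ip{\cdot}{u}\geq\alpha\}$ has \emph{size} $v$ if there are numbers $\alpha_i$ with $\sum\lambda_i\alpha_i=\alpha$ such that all the caps
\[
A_i^*\cap\{\ip{\cdot}{u}\geq\alpha_i\}
\]
have measure $v$. We call these the caps associated with $H$.

Every half-space has a size. Indeed, for $0\leq v\leq m$, the admissible values of $\alpha_i$ form a closed interval $J_i(v)$. Its right endpoint is non-increasing and left-continuous in $v$, and equals $+\infty$ at $v=0$. Its left endpoint is the limit from the right of that function when $v<m$, and equals $-\infty$ at $v=m$. The intervals $\sum\lambda_iJ_i(v)$ have the same properties, so they cover $\R$.

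Suppose that some $H$ has size $v\geq Mt$ and $|E^*\cap H|>(1+\kappa)v$. Delete the associated caps from the $A_i^*$, and delete $E^*\cap H$ from $E^*$. The combinations of the remaining tuples lie outside $H$, so no tuple becomes exceptional and ($*$) is preserved. The common measure $m$ decreases by $v$, and $|E^*|-m$ decreases by more than $\kappa v$.

Repeat this as long as possible. The process stops after at most $1/(Mt)$ steps. Let $V$ be the sum of the sizes used. For the final sets, \eqref{bm2} gives
\[
-C\delta\leq|E^*|-m\leq3\delta-\kappa V .
\]
Thus $V\lesssim\delta$. From now on $A_i^*$ and $E^*$ denote the final sets. They satisfy $|A_i\setminus A_i^*|\lesssim\delta$, and in particular $m\geq1/2$.

\emph{Step 3: caps are nearly convex.} Let $H$ have size $v\geq Mt$. Then $|E^*\cap H|\leq(1+\kappa)v$. The combination of any tuple from the associated caps lies in $H$. By ($*$), the tuples whose combination misses $E^*\cap H$ have measure at most $vt^{k-1}\leq\kappa v^k$. So Lemma~\ref{soft} applies to the associated caps and $E^*\cap H$. In particular,
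\begin{equation}\label{size}
v/2\leq|E^*\cap H|\leq2v .
\end{equation}

A half-space of size less than $Mt$ lies in a parallel one of size $Mt$, so it meets $E^*$ in measure at most $2Mt$. Consequently, every cap of $E^*$ of measure at least $3Mt$ comes from a half-space $H$ of size $v\geq Mt$. It differs from a convex body by at most $\sigma v\leq\rho|E^*\cap H|$.

\emph{Step 4: the depth region of $E^*$ is almost contained in $E$.} Let $K_0=(E^*)^{[3Mt]}$. Fix $z\in K_0$ and put $w=D_{E^*}(z)\geq3Mt$. By Step 3, Lemma~\ref{local} applies to $E^*$ and $z$. Let $H^*$ be the resulting half-space. Its size $v$ is at least $Mt$, and $v\leq4w$ by \eqref{size}.

Let $K$ and $x_i$ be given by Lemma~\ref{soft} for the caps associated with $H^*$. Put $x=\sum\lambda_ix_i$ and $L=K+x$. Since $|L\sd(E^*\cap H^*)|\leq\sigma v\leq2\rho w$, we obtain
\[
D_L(z)\geq\rho w\geq\rho v/4 .
\]
This forces $z\in(1-r)K+x$. Otherwise, a half-space containing $z$ would miss $(1-r)K+x$, and would meet $L$ in measure at most $drv=\rho v/8$.

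Let $R$ be the function in \eqref{rep} for the sets $A_i^*$. It is at least the corresponding function for the associated caps. Lemma~\ref{popular} thus gives $R(z)\geq\beta(r)v^{k-1}\gtrsim t^{k-1}$. This holds for every $z\in K_0$. By \eqref{rep} and \eqref{scale},
\begin{equation}\label{filled}
|K_0\setminus E|\leq|K_0\setminus E^*|\lesssim\eps/t^{k-1}\leq\delta .
\end{equation}

\emph{Step 5: proof of (a).} Let $K_i=(A_i^*)^{[6Mt]}$. These are convex bodies, since $t$ is small. We claim that $\sum\lambda_iK_i\subset K_0$. Let $a_i\in K_i$, and let $H=\{\ip{\cdot}{u}\geq\alpha\}$ contain $\sum\lambda_ia_i$. Let $v$ be its size, with thresholds $\alpha_i$. Then $\ip{a_i}{u}\geq\alpha_i$ for some $i$, and so $v\geq6Mt$. By \eqref{size}, $|E^*\cap H|\geq3Mt$. This proves the claim.

By \eqref{filled},
\begin{equation}\label{sum}
\Big|\Big(\sum\lambda_iK_i\Big)\setminus E\Big|\lesssim\delta,\qquad\Big|\sum\lambda_iK_i\Big|\leq1+C\delta .
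\end{equation}
In particular $|K_i|\lesssim1$. Lemma~\ref{wet} and \eqref{scale} give $|A_i^*\setminus K_i|\lesssim\delta$. Hence $|A_i\setminus K_i|\lesssim\delta$ and $|K_i|\geq1-C\delta$. The Brunn--Minkowski inequality and \eqref{sum} now show that each $K_i$, and also $\sum\lambda_iK_i$, has measure $1+O(\delta)$. Since $|A_i|=1$ and $|E|\leq1+\delta$, part (a) follows.

\emph{Step 6: proof of (b).} After translations, assume that $0\in K_i$ for all $i$. Put $\widetilde K_i=|K_i|^{-1/d}K_i$. Then $|\widetilde K_i\sd K_i|\lesssim\delta$ and $\widetilde K_i\subset(1+C\delta)K_i$, so $|\sum\lambda_i\widetilde K_i|\leq1+C\delta$. By the Brunn--Minkowski inequality, a bound of the same form holds for each $(\lambda_1\widetilde K_1+\lambda_i\widetilde K_i)/(\lambda_1+\lambda_i)$.

Take $K=\widetilde K_1$. By (F3), there are points $x_i$ with $|K_i\sd(K+x_i)|\lesssim\sqrt\delta$. The convex set $J=K\cap\bigcap_i(K_i-x_i)$ has measure at least $1-C\sqrt\delta$. Its translate $J+\sum\lambda_ix_i$ lies in both $\sum\lambda_iK_i$ and $K+\sum\lambda_ix_i$. These two sets therefore differ by measure $O(\sqrt\delta)$, and (b) follows from (a).
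\end{proof}

\begin{proof}[Proof of Theorem~\ref{measures}]
Assume $|S|=1$ and $\nu=\mathcal N(S)>0$. The inequality $\mathcal B_j\geq\mathcal W$ is immediate. The bound for $\mathcal W$ is Theorem~\ref{main}(a) with $k=2$, $\lambda_1=\lambda_2=1/2$ and $A_1=A_2=E=S$.

For $\mathcal L_j$, let $c_0=c_0(d)>0$ be small. Consider the event
\[
\tfrac13\leq\Lambda_2\leq\tfrac12,\qquad \Lambda_i\leq c_0\nu\quad(3\leq i\leq j+1).
\]
Its probability is at least $(c_0\nu)^{j-1}/6$. On this event, $s=\sum_{i\geq3}\Lambda_i\leq dc_0\nu\leq1/6$, and so $\Lambda_1\geq1/3$.

Condition on such weights and on $X_3,\dots,X_{j+1}$. Then $\sum\Lambda_iX_i\notin S$ if and only if
\[
\frac{\Lambda_1X_1+\Lambda_2X_2}{1-s}\notin E:=\frac{S-\sum_{i\geq3}\Lambda_iX_i}{1-s}.
\]
Here $|E|=(1-s)^{-d}\leq1+Cc_0\nu$. Let $\eps$ be the conditional probability of this event. Theorem~\ref{main}(a), with $k=2$ and $\tau=1/3$, gives
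\[
\nu\leq C\big(c_0\nu+\eps^{2/(d+3)}\big),
\]
with $C$ independent of $c_0$. For $c_0$ small we obtain $\eps\gtrsim\nu^{(d+3)/2}$. Therefore $\mathcal L_j(S)\gtrsim\nu^{j-1+(d+3)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
(a) We combine two familiar devices: shallow wedge-shaped dents, as in \cite{cibulka}, and perturbations in many disjoint caps, as in lower bounds for convexity testing \cite{bmr}.

Let $B$ be the closed unit ball. Choose $N\asymp h^{-(d-1)/2}$ unit vectors $u_l$ such that the sets $Q_l=\{x\in B:\ip{x}{u_l}>1-4h\}$ are pairwise disjoint. Note that $|Q_l|\asymp h^{(d+1)/2}$. Choose unit vectors $e_l\perp u_l$, and define
\[
a_l^\pm(x)=\ip{x}{u_l}-1+h\pm\sqrt h\,\ip{x}{e_l},
\]
\[
V_l=\{a_l^+>0\}\cap\{a_l^->0\},\qquad S_h=B\setminus\bigcup_lV_l .
\]
The set $S_h$ is compact, and it is star-shaped about $0$ because $a_l^\pm(0)<0$. Points of $V_l$ satisfy $\ip{x}{u_l}>1-h$. Hence $(1-h)B\subset S_h\subset B$ and $\mathcal N(S_h)\lesssim h$.

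Suppose that $x\in B$ and that one of $a_l^\pm(x)$ is positive. Then $b=1-\ip{x}{u_l}$ satisfies $b<h+\sqrt{2hb}$. This gives $b<4h$, that is, $x\in Q_l$.

To bound $\mathcal N(S_h)$ from below, write $x=\sqrt h\,y+(1+hz)u_l$ with $y\perp u_l$. In these coordinates,
\[
B=\{2z+hz^2+\|y\|^2\leq0\},\qquad V_l=\{z+1>|\ip{y}{e_l}|\}.
\]
Take the points $(y,z)=(\pm e_l/2,-3/5)$ and their midpoint. Translate all three by a common vector of norm at most $1/40$. They stay in $Q_l$, the two outer points lie in $S_h$, and the midpoint does not. For any convex $K$, at least one of the three lies in $S_h\sd K$. Integrating over the translation gives $|(S_h\sd K)\cap Q_l|\gtrsim h^{(d+1)/2}$. Summing over $l$, we get $\mathcal N(S_h)\gtrsim h$.

Now suppose that a convex combination $\sum\omega_ix_i$ of points of $S_h$ lies outside $S_h$. It then lies in some $V_l$, which has two consequences.
\begin{enumerate}
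\item[(i)] $\omega_i(1-\ip{x_i}{u_l})<h$ for every $i$.
\item[(ii)] Two of the $x_i$ lie in $Q_l$. Indeed, one of them has $a_l^+>0$, one has $a_l^->0$, and none has both.
\end{enumerate}
From (i) with $\omega_i=\lambda_i\geq\tau$, we get $e(S_h,\dots,S_h;S_h)\lesssim Nh^{k(d+1)/2}\asymp h^p$. From (ii), we get $\mathcal B_j(S_h)\lesssim Nh^{d+1}\asymp h^{(d+3)/2}$.

For $\mathcal L_j$, fix $l$ and the two indices in (ii). The other $j-1$ weights have a bounded joint density. Given the points, they satisfy (i) with probability at most
\[
C\prod_i\frac{h}{1-\ip{X_i}{u_l}},
\]
the product being over those $j-1$ indices. Since $d\geq2$, we have $\int_B(1-\ip{x}{u_l})^{-1}dx<\infty$. Therefore $\mathcal L_j(S_h)\lesssim Nh^{d+1}h^{j-1}\asymp h^{(d+2j+1)/2}$.

\medskip
(b) It suffices to construct ellipsoids of common measure $|B|$. Let
\[
T_s=\mathrm{diag}(\exp(s),\exp(-s),1,\dots,1),\qquad T=\lambda_1I+(1-\lambda_1)T_s .
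\]
Take $A_1=B$, $A_i=T_sB$ for $i\geq2$, and $E=(\det T)^{-1/d}\,TB$. We have $\det T=1+O(s^2)$. By Taylor's formula, the support function of $E$ at a unit vector $u$ is $\lambda_1+(1-\lambda_1)\|T_su\|+O(s^2)$.

Write a tuple as $(y_1,T_sy_2,\dots,T_sy_k)$ with all $y_i\in B$. If it is exceptional, then for some unit vector $u$, with $u'=T_su/\|T_su\|$,
\[
\lambda_1(1-\ip{y_1}{u})+\|T_su\|\sum_{i\geq2}\lambda_i(1-\ip{y_i}{u'})\lesssim s^2 .
\]
All the terms are non-negative, and $\|u-u'\|\lesssim s$. So every $y_i$ is within $O(s^2)$ of the unit sphere and within $O(s)$ of $y_1$. These tuples have measure at most $Cs^2(s^{d+1})^{k-1}=Cs^{2p}$.

Finally, $x\mapsto|B\cap(T_sB+x)|$ is even and log-concave, so it is largest at $x=0$. Hence $\min_x|A_1\sd(A_2+x)|=|B\sd T_sB|\asymp s$.
\end{proof}

\end{document}
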